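\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}

\begin{document}
\title{A Short Stability Proof for Event-Triggered Gain Scheduling of Slowly Varying $2\times2$ Linear Hyperbolic PDEs with Approximated Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Zhang, Auriol, Espitia and Yu (June 2026) for event-triggered gain scheduling of $2\times2$ linear hyperbolic Partial Differential Equations (PDEs) via neural operators. The theorem asserts exponential stability in $L^2$ when the couplings are bounded and vary slowly in time, the Lyapunov weights are suitably chosen, and the error on the backstepping kernels is small. We multiply the usual Lyapunov functional by a scalar weight that depends only on the sampling error of the couplings. The product decays between events and does not increase at events, so the decay estimate needs neither a dwell-time nor a count of the events. Well-posedness follows from the same integration by parts as the decay. We recover the original theorem with its stated constants, under a slow-variation condition that is less restrictive for small kernel errors.
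\end{abstract}

\section{Introduction}
Hyperbolic PDEs actuated at one boundary model open channels, pipelines and road traffic~\cite{BC}. For $2\times2$ linear systems with time-independent coefficients, backstepping yields a stabilizing feedback through a Volterra transformation that removes the in-domain couplings~\cite{VKC,CVKB}. Time-dependent coefficients can also be treated, at the price of time-dependent kernel equations~\cite{CHOS}.

Event-triggered gain scheduling (ETGS) avoids these equations. The coefficients are frozen, and the corresponding gains are kept until a state-dependent test calls for new ones. The method was introduced for reaction-diffusion PDEs in~\cite{KEK} and carried over to $2\times2$ hyperbolic systems in~\cite{AE}. Following the use of neural operators (NOs) to compute backstepping gains~\cite{BSK}, Zhang, Auriol, Espitia and Yu~\cite{ZAEY} replaced the frozen kernels by NO approximations. Their main result~\cite[Theorem~1]{ZAEY} is exponential stability for slowly varying couplings and small approximation errors. Throughout, we refer to the June 2026 version of~\cite{ZAEY}.

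The difficulty in the analysis is that the Lyapunov functional changes with the kernels and may jump upward at each event. The proofs in~\cite{KEK,ZAEY} handle this in stages: they establish a minimal dwell-time, bound the decay on each interval, multiply these bounds with the jump factors, and use the dwell-time to count the factors. In~\cite{ZAEY}, well-posedness is a separate lemma that rests on~\cite{CHOS}.

\textbf{Contributions.}
We replace this scheme by a single decreasing functional,
\[
W=\e^{-kp^2}V .
\]
Here $V$ is the functional of~\cite{ZAEY}, and $p$ is the decay rate of $V$ that the current sampling error still guarantees. An event can occur only when $p$ is at its minimum, and it resets $p$ to its maximum. For a suitable constant $k$, the drop of the weight therefore cancels the jump of $V$. The same fact excludes Zeno behavior. Moreover, the inequality that gives the decay of $V$ also gives well-posedness, so that only time-independent backstepping and textbook semigroup theory are quoted. No lemma of~\cite{ZAEY} is used. We obtain an explicit stability condition (Theorem~\ref{thm:main}), from which \cite[Theorem~1]{ZAEY} follows (Corollary~\ref{cor:source}).

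Several ingredients are borrowed. The controller, the triggering condition and the treatment of the boundary error by Young's inequality come from~\cite{ZAEY}, and the spatial weights in $V$ are classical~\cite{BC,CVKB}. That an event forces a large sampling error was observed in~\cite[proof of Proposition~3.1]{KEK}. Absorbing jumps by the exponential of a timer is a known device for hybrid systems~\cite{HLT,MYL}. Our addition is to use the rate $p$ in place of a timer, with a quadratic exponent.

Section~\ref{sec:pro} describes the plant, and Section~\ref{sec:pre} states the two classical results that we quote. Section~\ref{sec:sys} defines the closed loop and proves its well-posedness between events. Zeno behavior and stability are treated in Section~\ref{sec:etgs}, and Section~\ref{sec:con} concludes.

\textbf{Notation.}
We write $H=L^2((0,1);\mathbb R^2)$, with inner product $\inner{\cdot}{\cdot}$, and $H^1$ for the corresponding Sobolev space. Both the norm of $H$ and the operator norm on $H$ are denoted by $\norm{\cdot}$. Differential inequalities in time hold in the sense of distributions.

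\section{Problem formulation}\label{sec:pro}
The state $w=(u,v)^\top$ obeys, for $t\ge0$ and $x\in[0,1]$,
\begin{align}
&\partial_tw+\Lambda(x)\partial_xw=\Sigma(t,x)w,\qquad
\Lambda=\begin{pmatrix}\lambda&0\\0&-\mu\end{pmatrix},\quad
\Sigma=\begin{pmatrix}0&\sigma^+\\ \sigma^-&0\end{pmatrix},\label{eq:pde}\\
&u(t,0)=qv(t,0),\qquad v(t,1)=\rho u(t,1)+U(t),\label{eq:bc}
\end{align}
where $U$ is the control. The speeds $\lambda,\mu\in\mathcal C^1([0,1])$ are positive, $q\neq0$, and $|\rho q|<1$. The couplings satisfy the hypotheses of~\cite{ZAEY}.

\begin{assum}\label{as:sigma}
The functions $\sigma^\pm\in\mathcal C^1([0,\infty)\times[0,1])$ are bounded in absolute value by $M_\sigma$, and are Lipschitz in $t$ with a constant $l_\sigma>0$ independent of $x$.
\end{assum}

Viewing $\Sigma(t)$ as a multiplication operator on $H$, we thus have $\norm{\Sigma(t)}\le M_\sigma$ and $\norm{\Sigma(t)-\Sigma(s)}\le l_\sigma|t-s|$. The gains are updated at times $t_j$, starting from $t_0=0$. The frozen coupling and the sampling error are
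\[
\Sigma_j:=\Sigma(t_j),\qquad \delta_j(t):=\Sigma(t)-\Sigma_j .
\]

\section{Preliminaries on backstepping and dissipative operators}\label{sec:pre}
\subsection{Backstepping with time-independent coefficients}
\begin{prop}[{\cite{VKC}, \cite[Section~3 and Appendix~A]{CVKB}}]\label{prop:ker}
On $\mathcal D=\{0\le\xi\le x\le1\}$, the equations
\begin{align*}
&\Lambda(x)\partial_xK_j+\partial_\xi\big(K_j\Lambda(\xi)\big)+K_j\Sigma_j(\xi)=0,\\
&\Lambda(x)K_j(x,x)-K_j(x,x)\Lambda(x)=-\Sigma_j(x),\qquad K_j(x,0)\Lambda(0)(q,1)^\top=0
\end{align*}
have a unique solution $K_j\in\mathcal C^1(\mathcal D;\mathbb R^{2\times2})$. The operator
\[
(\T_jy)(x):=y(x)+\int_0^xK_j(x,\xi)y(\xi)\,d\xi
\]
is invertible on $H$, and $\norm{\T_j},\norm{\T_j^{-1}}\le M_2$ for a constant $M_2\ge1$ depending only on $\lambda,\mu,q,M_\sigma$. For every $y\in H^1$ with $y_1(0)=qy_2(0)$,
\begin{equation}\label{eq:inter}
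\T_j(-\Lambda y'+\Sigma_jy)=-\Lambda(\T_jy)'.
\end{equation}
\end{prop}

The kernel in~\cite{CVKB} is $-K_j$. For $\mathcal C^1$ speeds, the regularity result~\cite[Theorem~A.2]{CVKB} is applied to $K_j(x,\xi)\Lambda(\xi)$, whose equations contain no derivative of the speeds.

\subsection{Dissipative operators}
\begin{prop}[\cite{Pazy}]\label{prop:LP}
Let $A$ be a linear operator on a real Hilbert space with inner product $(\cdot,\cdot)$, and let $\omega\in\mathbb R$. Suppose that $2(y,Ay)\le\omega(y,y)$ on the domain of $A$, and that $zI-A$ is onto for some $z>\omega/2$. Let $B(t)$, $t\ge s$, be a norm-continuous family of bounded operators. Then, for each initial value $w(s)$, the equation $\dot w=Aw+B(t)w$ has a unique continuous mild solution on $[s,\infty)$, and
\[
\tfrac{d}{dt}(w,w)\le\omega(w,w)+2(w,Bw).
\]
\end{prop}

Existence and uniqueness are the Lumer--Phillips theorem and a Picard iteration~\cite[Theorems~1.4.3, 1.4.6 and~6.1.2]{Pazy}. The inequality, with $f$ in place of $Bw$, is immediate for classical solutions of $\dot w=Aw+f$. These exist when $w(s)$ is in the domain and $f$ is $\mathcal C^1$~\cite[Corollary~4.2.5]{Pazy}, and the general case follows by density. Solutions below are mild solutions.

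\section{The system under event-triggered gain scheduling}\label{sec:sys}
\subsection{NO-approximated control law}
At time $t_j$, the neural operator returns a continuous kernel $\widehat K_j$. As in~\cite[Theorem~1]{ZAEY}, its accuracy is a hypothesis. We need it only in the uniform norm.

\begin{assum}\label{as:eps}
For every $j$, the entries of $K_j-\widehat K_j$ are at most $\epsilon$ in absolute value on $\mathcal D$.
\end{assum}

Define $\hT_j$ like $\T_j$, with the kernel $\widehat K_j$. The Hilbert--Schmidt bound gives $\norm{\T_j-\hT_j}\le\sqrt2\,\epsilon$. On $[t_j,t_{j+1})$ the control is
\begin{equation}\label{eq:control}
U(t)=\widehat U_jw(t),\qquad \widehat U_jy:=\int_0^1(\rho,\,-1)\,\widehat K_j(1,\xi)\,y(\xi)\,d\xi .
\end{equation}

\subsection{Lyapunov functional and triggering condition}
Let $\phi_1(x)=\int_0^x ds/\lambda(s)$ and $\phi_2(x)=\int_0^x ds/\mu(s)$. The design parameters $R\in(0,1)$ (denoted $R_L$ in~\cite{ZAEY}) and $a,\nu,c_4>0$ are fixed throughout, with
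\begin{equation}\label{eq:design}
a>q^2,\qquad (1+c_4)\,a\rho^2\e^{\nu\phi_2(1)}<\e^{-\nu\phi_1(1)} .
\end{equation}
These are the choice of $a$ and the condition on $c_4$ made in~\cite{ZAEY}. They can be met because $|\rho q|<1$. Set
\[
g:=\operatorname{diag}\Big(\frac{\e^{-\nu\phi_1}}{\lambda},\,\frac{a\,\e^{\nu\phi_2}}{\mu}\Big),\qquad
(y,\tilde y)_j:=\inner{g\T_jy}{\T_j\tilde y},\qquad V_j(y):=(y,y)_j ,
\]
and let $\norm g_\infty$ be the largest value of the entries of $g$. Let $m_V,M_V>0$ be any constants such that
\begin{equation}\label{eq:equiv}
m_V\norm y^2\le V_j(y)\le M_V\norm y^2
\end{equation}
for all $y\in H$ and all freezing times. They exist by Proposition~\ref{prop:ker}.

The triggering rule of~\cite{ZAEY} is
\begin{equation}\label{eq:trigger}
t_{j+1}:=\inf\big\{t>t_j:\ h_j(t)>\nu R\,V_j(w(t))\big\},\qquad
h_j(t):=2\inner{g\T_jw(t)}{\hT_j\delta_j(t)w(t)},
\end{equation}
where $w$ is continued with the $j$th gains and $\inf\emptyset=\infty$. The vector $\hT_j\delta_jw$ is the perturbation called $\widehat e_j$ in~\cite{ZAEY}.

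\subsection{Dissipativity and well-posedness}
With the $j$th gains, the closed loop reads $\dot w=A_jw+\delta_j(t)w$, where
\[
A_jy:=-\Lambda y'+\Sigma_jy,\qquad
D(A_j):=\{y\in H^1:\ y_1(0)=qy_2(0),\ \ y_2(1)=\rho y_1(1)+\widehat U_jy\}.
\]

\begin{lem}\label{lem:diss}
Let Assumptions~\ref{as:sigma}--\ref{as:eps} and~\eqref{eq:design} hold, and put $b:=\frac{2}{m_V}(1+\frac1{c_4})\,a\,\e^{\nu\phi_2(1)}(1+|\rho|)^2$. For each $w(t_j)\in H$, the equation $\dot w=A_jw+\delta_j(t)w$ has a unique solution in $\mathcal C^0([t_j,\infty);H)$, and
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}V_j(w)\le(b\epsilon^2-\nu)V_j(w)+2\inner{g\T_jw}{\T_j\delta_jw}.
\end{equation}
\end{lem}

\begin{IEEEproof}
We check the two hypotheses of Proposition~\ref{prop:LP} for $(\cdot,\cdot)_j$ and $\omega=b\epsilon^2-\nu$.

\emph{Step 1: dissipativity.}
Let $y\in D(A_j)$ and $(\alpha,\beta)^\top=\T_jy$. Then $\alpha(0)=q\beta(0)$ and $\beta(1)=\rho\alpha(1)+d$, where
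\[
d=\int_0^1(\rho,\,-1)(\widehat K_j-K_j)(1,\xi)\,y(\xi)\,d\xi,\qquad d^2\le2(1+|\rho|)^2\epsilon^2\norm y^2 .
\]
Since $(g\Lambda)'=-\nu g$, identity~\eqref{eq:inter} and an integration by parts give
\[
2(y,A_jy)_j=-\nu V_j(y)+(q^2-a)\beta(0)^2-\e^{-\nu\phi_1(1)}\alpha(1)^2+a\,\e^{\nu\phi_2(1)}\beta(1)^2 .
\]
Insert $\beta(1)^2\le(1+c_4)\rho^2\alpha(1)^2+(1+\frac1{c_4})d^2$. By~\eqref{eq:design} and~\eqref{eq:equiv}, we get $2(y,A_jy)_j\le\omega V_j(y)$.

\emph{Step 2: surjectivity.}
Fix $z>\omega/2$ and $f\in H$. The solutions of the linear ODE $zy+\Lambda y'-\Sigma_jy=f$ with $y_1(0)=qy_2(0)$ form a line $y^f+\mathbb Ry^0$ in $H^1$, where $y^0$ solves the homogeneous ODE with $y^0(0)=(q,1)^\top$. The linear form $y\mapsto y_2(1)-\rho y_1(1)-\widehat U_jy$ does not vanish at $y^0$, since otherwise $y^0\in D(A_j)$ and $A_jy^0=zy^0$, contrary to Step~1. Hence it vanishes at some point $y$ of the line, and $(zI-A_j)y=f$.
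\end{IEEEproof}

\section{Analysis of the event-triggered closed loop}\label{sec:etgs}
Define the constants
\begin{equation}\label{eq:const}
c:=2\sqrt{\norm g_\infty/m_V},\qquad N:=c\,(M_2+\sqrt2\,\epsilon),\qquad \eta:=b\epsilon^2+2\sqrt2\,cM_\sigma\epsilon .
\end{equation}
For any bounded operator $B$, the Cauchy--Schwarz inequality with weight $g$ and~\eqref{eq:equiv} give $2\inner{g\T_jy}{By}\le c\norm B\,V_j(y)$. We apply this to $B=\hT_j\delta_j$ in~\eqref{eq:trigger}, and to $B=(\T_j-\hT_j)\delta_j$ in~\eqref{eq:energy}, where $\norm{\delta_j}\le2M_\sigma$. Writing $V_j$ for $V_j(w(t))$, we obtain
\begin{equation}\label{eq:two}
h_j\le N\norm{\delta_j}\,V_j,\qquad \dot V_j\le(\eta-\nu)V_j+h_j .
\end{equation}
The rest of the analysis rests on the scalar function
\begin{equation}\label{eq:p}
p_j(t):=\nu-\min\{\nu R,\ N\norm{\delta_j(t)}\}.
\end{equation}
It takes values in $[\nu(1-R),\nu]$, it is $Nl_\sigma$-Lipschitz, and $p_j(t_j)=\nu$.

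\subsection{Exclusion of Zeno behavior}
\begin{lem}\label{lem:zeno}
Let Assumptions~\ref{as:sigma}--\ref{as:eps} and~\eqref{eq:design} hold. If $t_{j+1}<\infty$, then $p_j(t_{j+1})=\nu(1-R)$. Consequently $t_{j+1}-t_j\ge\nu R/(Nl_\sigma)$, and for each $w(0)\in H$ the closed loop has a unique solution in $\mathcal C^0([0,\infty);H)$.
\end{lem}

\begin{IEEEproof}
On the set in~\eqref{eq:trigger} we have $\nu RV_j<h_j\le N\norm{\delta_j}V_j$, hence $p_j=\nu(1-R)$. By continuity, the same holds at its infimum. Thus $p_j$ drops by $\nu R$ between $t_j$ and $t_{j+1}$, which takes a time of at least $\nu R/(Nl_\sigma)$. The solutions of Lemma~\ref{lem:diss} therefore concatenate to a solution on $[0,\infty)$.
\end{IEEEproof}

\subsection{Stability analysis}
\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:sigma}--\ref{as:eps} and~\eqref{eq:design} hold. With $N$ and $\eta$ as in~\eqref{eq:const}, set
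\[
k:=\frac{\ln(M_V/m_V)}{\nu^2R(2-R)},\qquad \kappa_1:=\nu(1-R)(1-2kNl_\sigma)-\eta .
\]
If $\kappa_1>0$, then for every $w(0)\in H$ the solution of~\eqref{eq:pde}--\eqref{eq:bc} with the control~\eqref{eq:control} and the triggering rule~\eqref{eq:trigger} satisfies
\begin{equation}\label{eq:decay}
\norm{w(t)}^2\le\frac{M_V}{m_V}\,\e^{-\kappa_1t}\,\norm{w(0)}^2,\qquad t\ge0 .
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $W(t):=\e^{-kp_j(t)^2}\,V_j(w(t))$ for $t\in[t_j,t_{j+1})$.

\emph{Step 1: between events.}
Here $h_j\le\nu RV_j$ by~\eqref{eq:trigger}, so \eqref{eq:two} and~\eqref{eq:p} give $\dot V_j\le(\eta-p_j)V_j$. In particular, the continuous function $V_j$ has locally bounded variation, and the product rule applies. Since $|\dot p_j|\le Nl_\sigma$,
\[
\dot W\le(\eta-p_j-2kp_j\dot p_j)\,W\le\big(\eta-p_j(1-2kNl_\sigma)\big)W\le-\kappa_1W .
\]
The last inequality uses $p_j\ge\nu(1-R)$ and $1-2kNl_\sigma>0$, which follows from $\kappa_1>0$.

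\emph{Step 2: at an event.}
By Lemma~\ref{lem:zeno}, the weight changes from $\e^{-k\nu^2(1-R)^2}$ to $\e^{-k\nu^2}$. By the choice of $k$, it is multiplied by exactly $m_V/M_V$. The state is continuous, and $V_{j+1}\le(M_V/m_V)V_j$ by~\eqref{eq:equiv}. So $W$ does not increase.

Hence $W(t)\le\e^{-\kappa_1t}W(0)$ for all $t\ge0$. The weight is at its minimum $\e^{-k\nu^2}$ at $t=0$, so $V_j(w(t))\le\e^{-\kappa_1t}V_0(w(0))$. Now~\eqref{eq:decay} follows from~\eqref{eq:equiv}.
\end{IEEEproof}

It remains to compare with the condition stated in~\cite{ZAEY}. There, $\widehat M_K$ is one plus a bound on the approximated kernels, and $C_r=4M_\sigma$. We allow any $\widehat M_K\ge1$ and any $C_r>0$.

\begin{cor}[{\cite[Theorem~1]{ZAEY}}]\label{cor:source}
Let Assumptions~\ref{as:sigma}--\ref{as:eps} and~\eqref{eq:design} hold, let $\widehat M_K\ge1$ and $C_r>0$, and put $C_\kappa:=\nu-\nu R-b\epsilon^2$. There is $\epsilon_0>0$, depending only on $\nu,R,b,c,M_2,M_\sigma,C_r$, with the following property. If $\epsilon\le\epsilon_0$ and
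\begin{equation}\label{eq:source}
l_\sigma<\frac{\nu R\,m_VC_\kappa+2\nu R\norm g_\infty M_2C_r\epsilon}{2M_2\norm g_\infty\widehat M_K\ln(M_V/m_V)},
\end{equation}
then $\kappa_1>0$ and~\eqref{eq:decay} holds for every $w(0)\in H$. When $M_V=m_V$, condition~\eqref{eq:source} is omitted.
\end{cor}

\begin{IEEEproof}
As $\T_0-I$ is compact, $\norm{\T_0y_n}\to1$ along any orthonormal sequence $(y_n)$. Thus \eqref{eq:equiv} forces $m_V\le\norm g_\infty$, that is, $c\ge2$. Since $M_2,\widehat M_K\ge1$, it follows that $2N\le(1+\sqrt2\,\epsilon)\,c^2M_2\widehat M_K$. On the other hand, \eqref{eq:source} and $c^2=4\norm g_\infty/m_V$ give
\[
c^2M_2\widehat M_K\,l_\sigma\ln(M_V/m_V)\le\nu R\,\big(2\nu(1-R)+c^2M_2C_r\epsilon\big),
\]
which is trivially true when $M_V=m_V$. Therefore
\[
2kNl_\sigma\le\theta(\epsilon):=(1+\sqrt2\,\epsilon)\,\frac{2\nu(1-R)+c^2M_2C_r\epsilon}{\nu(2-R)} ,
\]
and $\kappa_1\ge\nu(1-R)(1-\theta(\epsilon))-\eta$. This lower bound involves only $\epsilon$ and the listed constants. It tends to $\nu R(1-R)/(2-R)>0$ as $\epsilon\to0$, so Theorem~\ref{thm:main} applies.
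\end{IEEEproof}

\begin{rem}
At $\epsilon=0$, the bound on $l_\sigma$ allowed by Theorem~\ref{thm:main} exceeds~\eqref{eq:source} by a factor of at least $(2-R)/(2-2R)$. The gain arises because $p_j$ records the faster decay just after an update. This margin also settles a sign issue. In Step~3 of the proof of~\cite[Theorem~1]{ZAEY}, the contribution of $(\T_j-\hT_j)\delta_jw$ is added to the decay rate, whereas the estimate there requires subtracting it. This is the origin of the plus sign in~\eqref{eq:source}. Corollary~\ref{cor:source} shows that the condition is nevertheless sufficient as stated.
\end{rem}

\begin{rem}
The second triggering rule of~\cite{ZAEY} has the threshold $\nu R+R_\epsilon\epsilon^2$. Theorem~\ref{thm:main} covers it with $R$ replaced by $R+R_\epsilon\epsilon^2/\nu$, provided this number is less than one.

A later revision of~\cite{ZAEY} uses a rule that involves only the approximated kernels. We make no comparison with the constants of that revision, but our proof does cover the following rule of this type. Replace $h_j,V_j$ in~\eqref{eq:trigger} by the quantities $\widehat h_j,\widehat V_j$ obtained by writing $\hT_j$ for $\T_j$, and suppose that $\zeta:=c\epsilon/\sqrt2<1$. The triangle and Cauchy--Schwarz inequalities give
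\[
\big|\widehat V_j^{1/2}-V_j^{1/2}\big|\le\zeta V_j^{1/2},\qquad
\widehat h_j\le\frac{N}{1-\zeta}\norm{\delta_j}\widehat V_j,\qquad
h_j-\widehat h_j\le2\zeta NM_\sigma V_j .
\]
Between events, we then have $h_j\le\big(\nu R+\zeta(3\nu+2NM_\sigma)\big)V_j$. Hence Lemma~\ref{lem:zeno} and Theorem~\ref{thm:main} hold for this rule, with the same proofs, once $(N,\eta)$ is replaced by $\big(N/(1-\zeta),\ \eta+\zeta(3\nu+2NM_\sigma)\big)$.
\end{rem}

\section{Conclusion}\label{sec:con}
For slowly varying couplings and accurate kernels, the stability of NO-based ETGS follows from one dissipativity inequality and one scalar weight. The inequality gives well-posedness and the decay between events, and the weight absorbs the change of kernels at events. The argument still uses the worst-case jump $M_V/m_V$, even when consecutive kernels are close. Exploiting their proximity might relax the condition on $l_\sigma$ further.

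\end{document}
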